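# Gaussian Estimation and Last-Layer Recovery with Top-$k$ Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $n$-dimensional Gaussian with unknown mean and unknown, possibly singular, covariance when each sample reveals only its $k$ largest coordinates. We prove that $k=3$ suffices, and that $k=4$ suffices when only differences of coordinates are reported. Under boundedness and a nondegeneracy condition on sets of ten coordinates, a convex program estimates the uncensored moments of the coordinates that compete for the top two positions. For fixed accuracy, it uses $\tilde O(n)$ samples in the first case and $\tilde O(n^2)$ in the second. Consequently, if the hidden states of a language model are Gaussian and enough pairs of tokens compete, its last layer can be recovered in polynomial time from top-four log-probabilities, without logit bias and regardless of the hidden dimension. We verify the assumptions for incoherent and random layers. We also show that $k=1$ requires $e^{\sqrt n}$ samples for inverse-polynomial accuracy, and that some assumption on the hidden states is necessary.

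## 1 Introduction

Top-$k$ censoring is the loss of all but the $k$ largest entries of a vector of scores. It arises in self-selection [14, 15], competing risks [2], and the interfaces of language models, which commonly report the log-probabilities of a few leading tokens. In the last case the scores are $Y=WX$, where $W\in\mathbb R^{n\times h}$ is the last layer and $X$ is an unobserved hidden state.

Carlini et al. [7] and Finlayson et al. [12] showed that such interfaces can leak $W$. Their attacks use *logit bias*, an option that lets the user move chosen tokens into the reported list and thereby read many entries of the same score vector. Carlini et al. left open whether this option can be dispensed with. Without it, a response contains $k$ numbers and introduces $h\gg k$ new unknowns, so linear algebra on the reported entries cannot determine $W$.

One may instead average over responses, since the covariance of $Y$ determines $W$ up to a change of hidden coordinates. The obstacle is selection bias. Two scores are seen together only when they exceed almost all the others, and the resulting distortion depends on their unknown correlations with the unseen scores. To our knowledge, no polynomial-time estimator was known for constant $k$, even for Gaussian scores.

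### 1.1 Our Contributions

We give a polynomial-time estimator that uses the three largest scores, or the differences among the four largest (Theorem 1). The correlations may be strong and the covariance may be singular. With three scores, the sample size is nearly linear in $n$.

We then show that the estimate recovers the last layer (Theorem 2). This answers the question of Carlini et al. for Gaussian hidden states. Finally, we prove that the largest score alone is insufficient (Theorem 3), and that recovery is impossible for unrestricted hidden states (Proposition 2).

The method partitions score space into convex cones according to the identity of the leading coordinates. On each cone, Gaussian integration by parts gives equations that are linear in the unknown parameters. Convexity of the cone makes these equations stable. They involve only two derivatives, so two further reported coordinates suffice to evaluate them accurately.

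The exponents in our bounds are large, and real hidden states are not Gaussian. The result establishes polynomial-time recoverability in this model and is not a practical attack.

### 1.2 Literature Review

The relevant work concerns model extraction, censored Gaussians, and the tools used in our proofs.

**Extraction of the last layer.** Besides the attacks with logit bias [7, 12], the closest work is that of Finlayson et al. [11]. They also model hidden states as Gaussian. Assuming equal score variances and weak correlations, they show that rankings of the vocabulary approximately reveal the column space of $W$. We use numerical values, but only for four tokens per response, and reach any prescribed accuracy without those two assumptions.

**Self-selection and censored Gaussians.** Classical identifiability results for the maximum of correlated Gaussians [2, 15] give no high-dimensional sample bounds. The efficient algorithms for self-selection in [8] assume independent noise. Bhattacharyya et al. [3] learn an unknown covariance when each coordinate is censored according to its own value. When censoring depends on comparisons between coordinates, they estimate the mean assuming a known covariance and joint visibility of every set of up to $\beta n$ coordinates. Cherapanamjeri et al. [9] learn correlated probit models from comparisons of three alternatives. There the triple is fixed before the scores are drawn, whereas here the scores select it.

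**Tools.** The linear form of Gaussian selection bias goes back to Tallis [20] and Heckman [14]. Integration by parts with weights that vanish on a boundary is used in score matching [16], and our program is a minimum Stein discrepancy estimator [1]. Those two methods observe every coordinate of each retained sample. Lemma 1 follows the argument by which Brascamp and Lieb [6] sharpened Prékopa's theorem. Lemma 2 is related to the Gaussian boundary estimates of [10, 18]. We use Grothendieck's inequality as in [19]. Theorem 2(b) aligns completely known blocks along paths, a technique from matrix completion [4, 17].

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. The ordered coordinates of $y$ are $y_{(1)}\ge\dots\ge y_{(n)}$. The standard basis vectors are $e_i$, and $H=I_n-\mathbf 1\mathbf 1^T/n$. Arithmetic on real numbers has unit cost.

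## 2 Problem Formulation

**Top-$k$ observations.** Let $n\ge10$ and $Y\sim\mathcal N(\mu^\star,\Sigma^\star)$ in $\mathbb R^n$. We observe $N$ independent copies of $Y$ through one of two mechanisms, indexed by $r$.

- **Scores ($r=1$).** We see the indices and values of the three largest coordinates.
- **Gaps ($r=2$).** We see the indices of the four largest coordinates and the differences between their values.

Thus $k=r+2$. Top-four log-probabilities supply the second observation, because the softmax normalizer cancels in differences.

**Loss.** Let $I,J$ be the indices of the largest and second largest coordinates of a fresh copy of $Y$, and put $\alpha_{ij}=\mathbb P(I=i,J=j)$. For $\theta=(\mu,\Sigma)$, write
$$\delta=\mu-\mu^\star,\qquad \Delta=\Sigma-\Sigma^\star,\qquad D_{ij}=\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}.$$
Thus $D_{ij}$ is the error in the variance of $Y_i-Y_j$. Define
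$$L_1(\theta)=\mathbb E\big[|\delta_I|+|\Delta_{II}|+|\Delta_{IJ}|\big],\qquad L_2(\theta)=\mathbb E\big[|\delta_I-\delta_J|+|D_{IJ}|\big].$$
These are errors in the parameters of the *uncensored* law, weighted by how often each pair leads. A loss of $\varepsilon$ gives error at most $\varepsilon/\alpha_{ij}$ on the pair $(i,j)$.

**The last layer.** Suppose $Y=WX$, possibly plus a fixed vector, where $h\le n$ and $X$ is Gaussian with unknown mean and unknown covariance $S\succ0$. Let $w_1,\dots,w_n\in\mathbb R^h$ be the rows of $WS^{1/2}$, so that $\Sigma^\star_{ij}=w_i^Tw_j$. We seek these points up to a rigid motion. This determines $W$ up to a change of hidden coordinates and a common shift of its rows, neither of which affects log-probabilities.

## 3 Main Results

Section 3.1 treats estimation and Section 3.2 treats the last layer. Section 3.3 verifies the assumptions, and Section 3.4 gives the negative results.

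### 3.1 Estimation from Scores and Gaps

The first assumption fixes the scale. Let $\mathcal E=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$.

**Assumption 1.** For a known $B\ge1$, the parameter $\theta^\star=(\mu^\star,\Sigma^\star)$ lies in $\Theta=[-B,B]^n\times\mathcal E$.

The second excludes degeneracies such as duplicate tokens filling the reported list.

**Assumption 2.** For a known $\lambda\in(0,1]$, we have $v^T\Sigma^\star v\ge\lambda\|v\|^2$ whenever $v$ has at most ten nonzero entries and $\mathbf 1^Tv=0$.

For a last layer, this says that any ten of the points $w_i$ are quantitatively affinely independent. It permits $h\ll n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $r\in\{1,2\}$, $\varepsilon\in(0,1)$, and $M=B\log n/(\lambda\varepsilon)$. Using $N=\lceil n^rM^C\rceil$ observations and expected time polynomial in $n$ and $M$, Algorithm 1 returns $\hat\theta\in\Theta$ with*
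$$\mathbb E\,L_r(\hat\theta)\le\varepsilon.$$
*If running time is unrestricted, $\lceil nM^C\rceil$ gap observations suffice to make the expected $|D_{IJ}|$ term of $L_2$ at most $\varepsilon$.*

The proof is in Appendix A.3. The theorem needs no lower bound on the probabilities $\alpha_{ij}$.

**Main technical ingredients.** Define
$$\psi(t)=\Big(\frac{t}{1+t}\Big)^3\quad(t>0),\qquad \psi(t)=0\quad(t\le0).$$
This function is $C^2$, and $\psi,\psi',\psi''$ are bounded and Lipschitz. For $t>0$,
$$0\le\psi'\le3\psi^{2/3},\qquad \frac{\psi'^2}{\psi}=\frac{9t}{(1+t)^5},\qquad \kappa(t):=-(\log\psi)''(t)\ge\frac3{(1+t)^3}.\tag{1}$$

The first lemma supplies stability. It applies to every direction $u$, including directions outside the range of $\Sigma^\star$.

**Lemma 1.** *Let $m:\mathbb R^n\to\mathbb R$ be smooth and concave, with bounded gradient and Hessian. Put $f=\psi(m)$ and suppose $p=\mathbb Ef(Y)>0$. For every $u\in\mathbb R^n$,*
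$$\frac{(\mathbb E\,u^T\nabla f)^2}{p}-\mathbb E\,u^T\nabla^2f\,u\ \ge\ \mathbb E\left[\frac{f\,(u^T\nabla m)^2}{\nabla m^T\Sigma^\star\nabla m+1/\kappa(m)}\right].$$
*All functions are evaluated at $Y$, and the last integrand is zero where $m\le0$.*

The second lemma bounds the probability of near-ties, with only logarithmic dependence on $n$.

**Lemma 2.** *Under Assumptions 1 and 2, let $a\ge1$ and $j\in\{1,2\}$ be integers with $a+j\le5$. For $0<s\le1/2$,*
$$\mathbb P\big(Y_{(a)}-Y_{(a+j)}\le s\big)\le\Big(\frac{Cs\sqrt{\log(n/s)}}{\lambda}\Big)^j.$$

### 3.2 Recovery of the Last Layer

Some pairs of tokens may almost never lead together. It is enough that the pairs which do lead form overlapping blocks.

**Assumption 3.** There are sets $P_1,\dots,P_K$ covering $[n]$ and numbers $\alpha,\sigma>0$ such that:

(a) $\alpha_{ij}\ge\alpha$ whenever $i\ne j$ belong to a common set.

(b) For each $a\ge2$ there is $a'<a$ such that $O=P_a\cap P_{a'}$ satisfies
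$$\sum_{i\in O}(w_i-\bar w_O)(w_i-\bar w_O)^T\succeq\sigma^2I_h,$$
where $\bar w_O$ is the centroid of the points in $O$.

**Theorem 2.** *Suppose Assumption 1 holds and $\theta=(\mu,\Sigma)\in\Theta$ has $L_r(\theta)\le\varepsilon$. Let $\hat w_1,\dots,\hat w_n$ be the rows of $(H\Sigma H)^{1/2}$. In each case below, the bound holds for some affine isometry $Q:\mathbb R^h\to\mathbb R^n$.*

*(a) If $\alpha_{ij}\ge1/(\chi n^2)$ for all $i\ne j$, then*
$$\frac1n\sum_i\|\hat w_i-Q(w_i)\|^2\le\chi\varepsilon+3\sqrt{h\chi\varepsilon}.$$

*(b) Under Assumption 3,*
$$\max_i\|\hat w_i-Q(w_i)\|\le2K(1+2/\sigma)\sqrt{\varepsilon/\alpha}.$$

*For $r=2$, it suffices that $\mathbb E|D_{IJ}|\le\varepsilon$.*

The proof is in Appendix A.4. The algorithm does not need to know the blocks. In case (a), Theorem 1 and Markov's inequality give root mean square error $\gamma$, with probability $0.9$ and in polynomial time, from
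$$n^r\cdot\operatorname{poly}(h,\chi,B,1/\lambda,1/\gamma,\log n)$$
responses.

### 3.3 Verification of Assumptions

**Proposition 1.** *Suppose $\rho\le1/20$, $1-\rho\le\Sigma^\star_{ii}\le1$, $|\Sigma^\star_{ij}|\le\rho$ for $i\ne j$, and $\|\mu^\star\|_\infty\le B_0$. Then Assumption 2 holds with $\lambda=1/2$, and for all $i\ne j$,*
$$\alpha_{ij}\ge\frac{1}{n^2\log n}\exp\Big(-C\big(1+\rho\log n+B_0\sqrt{\log n}+B_0^2\big)\Big).$$

The proof is in Appendix A.5.

For example, let the $w_i$ be independent $\mathcal N(0,I_h/h)$ vectors, rescaled so that the longest has norm one. When $h\ge C\log n$, Bernstein's inequality and a union bound give $\rho=O(\sqrt{\log n/h})$ with high probability. For bounded $B_0$, the whole layer is therefore recoverable in polynomial time from top-four log-probabilities. If also $h\ge\log^3n$ and $\mu^\star=0$, then $\chi=O(\log n)$.

### 3.4 Limits of Recovery

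The next result shows that a single score is insufficient even for nearly independent coordinates.

**Theorem 3.** *For all sufficiently large $n$, there are two centered Gaussians satisfying the hypotheses of Proposition 1 with $\rho=1/\log n$ for which the following holds. Every estimator that sees only the index and value of the maximum in at most $e^{\sqrt n}$ samples has $\mathbb EL_1>n^{-3}$ on one of them.*

By Theorem 1, three scores give this accuracy with polynomially many samples. The following observation explains why a model for the hidden states is needed.

**Proposition 2.** *Let $k\le4$, and suppose $WW^T$ satisfies the covariance conditions of Proposition 1. Consider any list of $k$ tokens and probabilities whose unreported mass is positive and smaller than every reported probability. Some hidden state $x$ makes this list the top-$k$ output of $\operatorname{softmax}(Wx)$.*

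Thus all such layers can produce the same responses when hidden states are unrestricted. Both results are proved in Appendix A.6.

## 4 Our Proposed Algorithm

**Cones and weights.** For each ordered $r$-tuple $\tau$ of distinct indices, define a target vector $v_\tau$ and constraint vectors $a_{\tau,l}$.

- If $\tau=(i)$, let $v_\tau=e_i$ and $a_{\tau,l}=e_i-e_l$ for $l\ne i$.
- If $\tau=(i,j)$, let $v_\tau=a_{\tau,i}=e_i-e_j$ and $a_{\tau,l}=e_j-e_l$ for $l\notin\{i,j\}$.

The convex cone $\mathcal C_\tau=\{y:a_{\tau,l}^Ty>0\text{ for all }l\}$ consists of the vectors whose leading indices are $\tau$. For $\eta\in(0,1/2]$, put
$$m_\tau(y)=-\eta\log\sum_l\exp(-a_{\tau,l}^Ty/\eta),\qquad f_\tau=\psi(m_\tau).\tag{2}$$
The function $m_\tau$ is concave and satisfies
$$\min_la_{\tau,l}^Ty-\eta\log n\le m_\tau(y)\le\min_la_{\tau,l}^Ty.\tag{3}$$
In particular, $f_\tau$ and its first two derivatives vanish outside $\mathcal C_\tau$.

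**Estimating equations.** Define
$$(\mathcal S_{\tau,\theta}g)(y)=v_\tau^T(y-\mu)\,g(y)-(\Sigma v_\tau)^T\nabla g(y).$$
If $g$ is $C^1$ and both $g$ and $\nabla g$ have polynomial growth, Gaussian integration by parts gives $\mathbb E\,\mathcal S_{\tau,\theta^\star}g(Y)=0$. This also holds for singular $\Sigma^\star$.

A *test* $\omega$ consists of numbers $b_\tau,b'_\tau\in[-1,1]$ for every $\tau$ and one matrix $\Gamma\in\mathcal E-\mathcal E$. Set
$$g_\tau^\omega=(b_\tau+b'_\tau v_\tau^Ty)f_\tau+(\Gamma v_\tau)^T\nabla f_\tau,\qquad F(y;\theta,\omega)=\sum_\tau\mathcal S_{\tau,\theta}g^\omega_\tau(y).\tag{4}$$
Only the cone containing $y$ contributes to this sum.

Let $\tilde F$ be that contribution, computed with the sum in (2) restricted to the reported indices $l$. These indices are held fixed when differentiating. Then $\tilde F$ can be evaluated from the observation.

> **Algorithm 1.**
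> 1. Set $\eta=M^{-C_1}$ for a sufficiently large absolute constant $C_1$, and draw $N\ge n^r\eta^{-4}$ observations.
> 2. Return $\hat\theta\in\Theta$ minimizing, to additive error $\eta$,
> $$R_N(\theta)=\max_\omega\frac1N\sum_{t=1}^N\tilde F(Y^{(t)};\theta,\omega).$$

The function $\tilde F$ is affine in $\theta$ and linear in $\omega$, so $R_N$ is convex. The maximum over $b,b'$ is explicit, and the maximum over $\Gamma$ consists of two semidefinite programs over $\mathcal E$. The ellipsoid method [13] therefore performs Step 2 in polynomial time.

## 5 Conclusions

Three reported scores, or four reported log-probabilities, suffice to remove top-$k$ selection bias from a Gaussian with unknown covariance. For Gaussian hidden states, disabling logit bias therefore does not prevent polynomial-time recovery of the last layer.

We have not determined whether two scores, or fewer than four log-probabilities, suffice. It also remains open whether nearly linear sample size is attainable in polynomial time from gaps, and which non-Gaussian hidden distributions permit recovery.

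## References

[1] A. Barp, F.-X. Briol, A. Duncan, M. Girolami, L. Mackey. Minimum Stein discrepancy estimators. NeurIPS, 2019.

[2] A. P. Basu, J. K. Ghosh. Identifiability of the multinormal and other distributions under competing risks model. *J. Multivariate Anal.*, 1978.

[3] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

[4] W. E. Bishop, B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. NeurIPS, 2014.

[5] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.

[6] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] N. Carlini et al. Stealing part of a production language model. ICML, 2024.

[8] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. STOC, 2023.

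[9] Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. Preprint, 2025.

[10] X. Fang, Y. Koike, S.-H. Liu, Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. Preprint, 2023.

[11] M. Finlayson, A. Grivas, X. Ren, S. Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.

[12] M. Finlayson, X. Ren, S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. COLM, 2024.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J. Heckman. Sample selection bias as a specification error. *Econometrica*, 1979.

[15] J. Heckman, B. Honoré. The empirical content of the Roy model. *Econometrica*, 1990.

[16] A. Hyvärinen. Some extensions of score matching. *Comput. Statist. Data Anal.*, 2007.

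[17] H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano. Symmetric matrix completion with ReLU sampling. ICML, 2024.

[18] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[19] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[20] G. M. Tallis. The moment generating function of the truncated multi-normal distribution. *J. R. Stat. Soc. B*, 1961.

# Supplementary Material

## A Proofs of Main Results

Throughout, write $Y=Y(z)=\mu^\star+Az$, where $A=(\Sigma^\star)^{1/2}$ and $z$ is standard Gaussian in $\mathbb R^n$. Under Assumption 2, ties have probability zero.

### A.1 Proof of Lemma 1

We use the Brascamp–Lieb variance inequality [5, 6]. If $\nu$ has density proportional to $e^{-V}$ on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$, then every $C^1$ function $g\in L^2(\nu)$ satisfies
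$$\operatorname{Var}_\nu g\le\mathbb E_\nu\big[\nabla g^T(\nabla^2V)^{-1}\nabla g\big].$$

On $\{m>0\}$, put $U=-\log f$. Concavity of $m$ gives
$$G:=\nabla^2U=\kappa(m)\nabla m\nabla m^T-\frac{\psi'(m)}{\psi(m)}\nabla^2m\succeq\kappa(m)\nabla m\nabla m^T.$$
Let $\nu$ have density proportional to $\exp(-\|z\|^2/2-U(Y(z)))$ on the open convex set $\{z:m(Y(z))>0\}$. Since $\nabla f=-f\nabla U$ and $\nabla^2f=f(\nabla U\nabla U^T-G)$, the left side of the lemma equals
$$p\big[\mathbb E_\nu u^TGu-\operatorname{Var}_\nu(u^T\nabla U)\big].$$
Both terms are finite by (1).

The gradient of $u^T\nabla U(Y(z))$ in $z$ is $AGu$, and the potential of $\nu$ has Hessian $I_n+AGA$. The bracket is therefore at least the $\nu$-expectation of
$$\begin{aligned}
u^TGu-u^TGA(I_n+AGA)^{-1}AGu
&=\min_x\big\{\|x\|^2+(u-Ax)^TG(u-Ax)\big\}\\
&\ge\min_x\big\{\|x\|^2+\kappa(m)\,(\nabla m^T(u-Ax))^2\big\}\\
&=\frac{(u^T\nabla m)^2}{\|A\nabla m\|^2+1/\kappa(m)}.
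\end{aligned}$$
Multiplying by $p$ proves the lemma. ∎

### A.2 Proof of Lemma 2

We construct many disjoint translates of the near-tie event. Put $t=1/\sqrt{\log(n/s)}\le1$. We may assume $s<t\lambda/32$, since otherwise the bound is trivial.

Split the event into sets $E_{S,T}$ in $z$-space, where $S$ contains the indices of the $a-1$ largest coordinates and $T$ those of the next $j+1$. There are at most $n^5$ such sets.

The probability vectors on $T$ with all entries at least $1/4$ form a $j$-dimensional simplex of constant size. Choose in it a set of at least $(ct\lambda/s)^j$ points with mutual distances at least $3s/(t\lambda)$. For each chosen point $x$, put $g=\mathbf 1_S+x$. Then $g\in[0,1]^n$ and $\mathbf 1^Tg=a$. Hence $g^TY$ is always at most the sum of the $a$ largest coordinates. On $E_{S,T}$, it is within $s$ of that sum.

**The translates $E_{S,T}+tAg$ are disjoint.** Suppose $z+tAg=z'+tAg'$, with $z\in E_{S,T}$ and $z'\in E_{S',T'}$. The vector $g-g'$ has sum zero and at most ten nonzero entries. Assumption 2 gives
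$$t\lambda\|g-g'\|^2\le t(g-g')^T\Sigma^\star(g-g')=(g'-g)^TY(z)+(g-g')^TY(z').\tag{5}$$
Each term on the right is at most $s$. If $(S,T)\ne(S',T')$, then $\|g-g'\|\ge1/4$, which contradicts $s<t\lambda/32$.

If $(S,T)=(S',T')$, then $g-g'$ is supported on $T$, where the scores have spread at most $s$. Each term on the right of (5) is then at most $s\|g-g'\|_1/2\le s\|g-g'\|$. Thus $\|g-g'\|\le2s/(t\lambda)$, which forces $g=g'$.

**Translation loses at most a constant factor.** The sets $E=E_{S,T}$ with $\mathbb P(E)<s^2/n^5$ have total probability at most $s^2$. For each remaining set, Jensen's inequality applied to the Gaussian moment generating function gives
$$\|\mathbb E[z\mid E]\|\le\sqrt{2\log(1/\mathbb P(E))}\le\sqrt{10}/t.$$
Also $\|Ag\|\le\|g\|_1\le4$. A second use of Jensen's inequality gives
$$\mathbb P(E+tAg)=\mathbb E\big[\mathbf 1_E\,e^{-t(Ag)^Tz-t^2\|Ag\|^2/2}\big]\ge c\,\mathbb P(E).$$
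The translates have total probability at most one. The remaining sets therefore have total probability at most $(Cs/(t\lambda))^j$. ∎

### A.3 Proof of Theorem 1

In this subsection, $x\lesssim y$ means $x\le C\Lambda^Cy$, where $\Lambda=B\lambda^{-1}\log(n/\eta)$. The constants do not depend on $\eta$.

Let $Z=B+\|Y\|_\infty$. Gaussian tail bounds give $\mathbb EZ^4\lesssim1$ and $\mathbb P(Z>Z_0)\le\eta^4$ for some $Z_0\lesssim1$. By Cauchy–Schwarz, every random variable $\xi\in[0,1]$ satisfies
$$\mathbb E[Z^2\xi]\lesssim\mathbb E\xi+\eta^2.\tag{6}$$
Lemma 2 gives $\mathbb P(Y_{(a)}-Y_{(a+j)}\le s)\lesssim s^j$ for all $s\ge\eta$. Splitting at $s=\eta\log(n/\eta^2)$ yields
$$\mathbb E\min\big\{1,\,ne^{-(Y_{(a)}-Y_{(a+j)})/\eta}\big\}\lesssim\eta^j.\tag{7}$$

Define $R(\theta)=\max_\omega\mathbb EF(Y;\theta,\omega)$. Then $R\ge0$ and $R(\theta^\star)=0$. We show that $R_N$ approximates $R$, and then that $R$ controls the loss.

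**Lemma 3.** *If $N\ge n^r\eta^{-4}$, then $\mathbb E\sup_{\theta\in\Theta}|R_N(\theta)-R(\theta)|\lesssim\eta$.*

*Proof.* Fix the cone containing $y$ and drop its index. Let $\pi$ be the probability vector with $\pi_l\propto e^{-a_l^Ty/\eta}$. Then
$$\nabla m=\sum_l\pi_la_l,\qquad \nabla^2m=-\frac1\eta\Big(\sum_l\pi_la_la_l^T-\nabla m\nabla m^T\Big),$$
$$\nabla f=\psi'(m)\nabla m,\qquad \nabla^2f=\psi''(m)\nabla m\nabla m^T+\psi'(m)\nabla^2m.$$
The vectors $v,a_l$ have $\ell_1$ norm at most two. Substitute these formulas into (4), and regard $F$ as a function of $(m,\pi)$ with the other quantities fixed. Whenever $\|\mu\|_\infty\le B$ and the entries of $\Sigma,\Gamma$ are bounded by four, this function is bounded by $CZ^2/\eta$. It is also $CZ^2/\eta$-Lipschitz for the $\ell_1$ norm.

*Unreported coordinates.* We obtain $\tilde F$ by replacing $(m,\pi)$ with the restricted versions $(\tilde m,\tilde\pi)$. Let $q$ be the ratio of the omitted part of the sum in (2) to the retained part. The index of rank $r+1$ is retained, and all omitted indices have rank at least $r+3$. Hence
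$$q\le ne^{-(Y_{(r+1)}-Y_{(r+3)})/\eta},\qquad |m-\tilde m|\le\eta q,\qquad\|\pi-\tilde\pi\|_1\le2q.$$
By (6) and (7) with $j=2$,
$$\mathbb E\sup_{\theta,\omega}|F-\tilde F|\le\frac C\eta\,\mathbb E\big[Z^2\min\{1,q\}\big]\lesssim\eta.$$

*Sampling error.* Grothendieck's inequality, whose constant is less than two, gives
$$\mathcal E\subset2\mathcal P,\qquad\mathcal P=\operatorname{conv}\{st^T:s,t\in\{\pm1\}^n\}.$$
Enlarge the range of $\Sigma$ to $2\mathcal P$ and that of $\Gamma$ to $4\mathcal P$. The formula for $\tilde F$ remains meaningful for nonsymmetric matrices and is affine in each of $\theta$ and $\omega$. The largest absolute deviation of its empirical mean from its expectation is therefore attained at one of at most $2^{Cn^r}$ pairs of vertices.

Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected deviation by
$$\frac C\eta\sqrt{\frac{n^r\,\mathbb EZ^4}{N}}\lesssim\eta.$$
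Adding the two errors proves the lemma. ∎

**Lemma 4.** *Every $\theta\in\Theta$ satisfies $L_r(\theta)\lesssim(R(\theta)+\eta)^{1/16}$.*

*Proof.* Put $\zeta=R(\theta)+\eta$. Since the loss is at most $CB$, we may assume $\zeta\le1$. For each cone, define
$$\beta_\tau=v_\tau^T\delta,\quad u_\tau=\Delta v_\tau,\quad p_\tau=\mathbb Ef_\tau,\quad d_\tau=\mathbb E\,u_\tau^T\nabla f_\tau,\quad s_\tau=\beta_\tau p_\tau+d_\tau.$$
We have $|\beta_\tau|\le4B$ and $\|u_\tau\|_\infty\le4$. Cones with $p_\tau=0$ contribute nothing to the sums below and are omitted from them. Inside an expectation, a symbol without its index refers to the cone containing $Y$.

Subtracting the identity at $\theta^\star$ gives
$$\mathbb E\,\mathcal S_{\tau,\theta}g=-\beta_\tau\mathbb Eg-\mathbb E\,u_\tau^T\nabla g.\tag{8}$$
Apply (8) to tests that use only $b$, only $b'$, or only $\Gamma=\Delta$. Choosing the signs of $b_\tau$ and $b'_\tau$ appropriately, we obtain
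$$\sum_\tau|s_\tau|\le\zeta,\tag{9}$$
$$\sum_\tau\Big|p_\tau v_\tau^T\Delta v_\tau+\mathbb E\big[(v_\tau^TY)(\beta_\tau f_\tau+u_\tau^T\nabla f_\tau)\big]\Big|\le\zeta,\tag{10}$$
$$\sum_\tau\big(-\beta_\tau d_\tau-\mathbb E\,u_\tau^T\nabla^2f_\tau\,u_\tau\big)\le\zeta.\tag{11}$$

*Step 1: covariances with the nearest competitors.* We have $\nabla m^T\Sigma^\star\nabla m\le\|\nabla m\|_1^2\le4$ and $d_\tau^2/p_\tau=-\beta_\tau d_\tau+d_\tau s_\tau/p_\tau$. Lemma 1 and (11) therefore give
$$\mathcal Q:=\mathbb E\frac{f\,(u^T\nabla m)^2}{4+1/\kappa(m)}\le\zeta+\sum_\tau\frac{|d_\tau s_\tau|}{p_\tau}.$$
Let $q_\tau=\mathbb P(Y\in\mathcal C_\tau)\ge p_\tau$. By (1) and Hölder's inequality,
$$|d_\tau|\le Cp_\tau^{2/3}q_\tau^{1/3},\qquad |s_\tau|\le CBp_\tau^{2/3}q_\tau^{1/3}.$$
Since $\sum_\tau q_\tau\le1$, Cauchy–Schwarz and (9) give
$$\sum_\tau\frac{|d_\tau s_\tau|}{p_\tau}\le\Big(\sum_\tau|s_\tau|\Big)^{1/2}\Big(\sum_\tau\frac{|s_\tau|d_\tau^2}{p_\tau^2}\Big)^{1/2}\le C\sqrt{B\zeta}.$$
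Thus $\mathcal Q\lesssim\zeta^{1/2}$.

By (1), the function $(4+1/\kappa)\psi'^2/\psi$ is bounded, and $4+1/\kappa(m)\le CZ^3$ where $m>0$. Applying Cauchy–Schwarz against $\mathcal Q$ yields
$$\mathbb E\big[Z|u^T\nabla f|\big]\lesssim\zeta^{1/4},\qquad\mathbb E\big[f|u^T\nabla m|\big]\lesssim\zeta^{1/4}.\tag{12}$$

*Step 2: means and variances.* By (9) and (12),
$$\mathbb E[f|\beta|]=\sum_\tau p_\tau|\beta_\tau|\le\sum_\tau(|s_\tau|+|d_\tau|)\lesssim\zeta^{1/4}.$$
Inequality (6) then gives $\mathbb E[Zf|\beta|]\lesssim\zeta^{1/4}$. Since $|v^TY|\le2Z$, equations (10) and (12) imply
$$\mathbb E\big[f|v^T\Delta v|\big]\lesssim\zeta^{1/4}.$$

*Step 3: removing the weight.* In the cone containing $Y$, the smallest constraint value is $\min_{a\le r}(Y_{(a)}-Y_{(a+1)})$. By (3) and Lemma 2, $\mathbb P(m\le t)\lesssim t+\eta$ for $t>0$. For $t\le1$, we have $f\ge t^3/8$ on $\{m>t\}$. Hence every random variable $0\le\xi\le CB$ satisfies
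$$\mathbb E\xi\lesssim t^{-3}\mathbb E[f\xi]+t+\eta.\tag{13}$$
Taking $t=\zeta^{1/16}$ gives
$$\mathbb E\big[|\beta|+|v^T\Delta v|+|u^T\nabla m|\big]\lesssim\zeta^{1/16}.$$

For $r=2$, the first two terms are exactly $L_2(\theta)$. For $r=1$, they control $\delta_I$ and $\Delta_{II}$, and
$$u^T\nabla m=\sum_l\pi_l(\Delta_{II}-\Delta_{Il}).$$
This differs from $\Delta_{II}-\Delta_{IJ}$ by at most
$$C(1-\pi_J)\le C\min\big\{1,ne^{-(Y_{(2)}-Y_{(3)})/\eta}\big\}.$$
By (7), the expectation of this bound is $\lesssim\eta$. This controls $\mathbb E|\Delta_{IJ}|$ and proves the lemma. ∎

**Completion of the proof.** Approximate optimality and $R(\theta^\star)=0$ give
$$R(\hat\theta)\le2\sup_\theta|R_N(\theta)-R(\theta)|+\eta.$$
Lemmas 3 and 4 and Jensen's inequality imply $\mathbb EL_r(\hat\theta)\le C\Lambda^C\eta^{1/16}$. With $\eta=M^{-C_1}$, we have $\Lambda\le(1+C_1)M^2$. Since $M\ge2$, the bound is at most $1/M\le\varepsilon$ for a sufficiently large absolute $C_1$. The sample size is $\lceil n^rM^{4C_1}\rceil$, and the running time was established in Section 4.

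**Unrestricted running time.** For $r=2$, replace the tests in (4) by
$$g_\tau=(v_\tau^T\Gamma v_\tau)\,\mathcal S_{\tau,\theta'}f_\tau,\qquad\theta'\in\Theta,\quad\Gamma\in\mathcal E-\mathcal E.$$
The resulting $F$ obeys the same size and Lipschitz bounds. It is affine in each of $\theta,\theta',\Gamma$, and their enlarged ranges together have at most $2^{Cn}$ vertices. The proof of Lemma 3 therefore applies with $N\ge n\eta^{-4}$.

Take $\theta'=\theta^\star$ and $\Gamma=-\Delta$. We have $\mathbb E\,\mathcal S_{\tau,\theta^\star}f_\tau=0$ and
$$u_\tau^T\nabla\mathcal S_{\tau,\theta^\star}f_\tau=(v_\tau^T\Delta v_\tau)f_\tau+\mathcal S_{\tau,\theta^\star}(u_\tau^T\nabla f_\tau).$$
The last term also has mean zero. By (8),
$$R(\theta)\ge\sum_\tau p_\tau(v_\tau^T\Delta v_\tau)^2=\mathbb E[fD_{IJ}^2].$$
Cauchy–Schwarz and (13) give $\mathbb E|D_{IJ}|\lesssim(R(\theta)+\eta)^{1/16}$. The proof concludes as before. ∎

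### A.4 Proof of Theorem 2

Let $\mathcal A$ be a set of ordered pairs, closed under reversal, on which $\alpha_{ij}\ge\alpha$. For either loss,
$$\sum_{(i,j)\in\mathcal A}|D_{ij}|\le2\varepsilon/\alpha.\tag{14}$$
We use the identity $H\Delta H=-\frac12HDH$ and the Powers–Størmer inequality, which states that $\|U^{1/2}-V^{1/2}\|_F^2\le\|U-V\|_*$ for $U,V\succeq0$.

**(a)** Since $|D_{ij}|\le4$, equation (14) gives
$$\|H\Delta H\|_F\le n\sqrt{2\chi\varepsilon},\qquad\operatorname{tr}(H\Delta H)=\frac1{2n}\sum_{i,j}D_{ij}\le n\chi\varepsilon.$$
The matrix $H\Delta H$ has at most $h$ negative eigenvalues, because $\Sigma\succeq0$ and $\operatorname{rank}\Sigma^\star\le h$. Consequently,
$$\|H\Delta H\|_*\le\operatorname{tr}(H\Delta H)+2\sqrt h\,\|H\Delta H\|_F\le n\big(\chi\varepsilon+3\sqrt{h\chi\varepsilon}\big).$$
The rows of $(H\Sigma^\star H)^{1/2}$ have the same pairwise distances as the $w_i$, so they equal $Q(w_i)$ for an affine isometry $Q$. The Powers–Størmer inequality proves (a).

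**(b)** Put $\gamma=\sqrt{\varepsilon/\alpha}$. The nuclear norm is at most the entrywise $\ell_1$ norm. By (14), the centered Gram matrices of $(\hat w_i)_{i\in P_a}$ and $(w_i)_{i\in P_a}$ therefore differ by at most $\gamma^2$ in nuclear norm. As in (a), there is an affine isometry $Q_a:\mathbb R^h\to\mathbb R^n$ with
$$\sum_{i\in P_a}\|\hat w_i-Q_a(w_i)\|^2\le\gamma^2.$$

Take $a'$ and $O$ from Assumption 3, and write $(Q_a-Q_{a'})(x)=U(x-\bar w_O)+b$. Then
$$\sigma^2\|U\|_F^2+|O|\,\|b\|^2\le\sum_{i\in O}\|Q_a(w_i)-Q_{a'}(w_i)\|^2\le4\gamma^2.$$
Since $\|w_l-\bar w_O\|\le2$, the two isometries differ by at most $2\gamma(1+2/\sigma)$ at every $w_l$. Each block is joined to $P_1$ by at most $K-1$ such steps. Summing along the path proves (b) with $Q=Q_1$. ∎

### A.5 Proof of Proposition 1

By Gershgorin's theorem, every $10\times10$ principal submatrix of $\Sigma^\star$ has smallest eigenvalue at least $1-10\rho\ge1/2$. This proves Assumption 2.

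Put $t_0=\sqrt{2\log(2n)}$ and define $t$ by
$$t-B_0-3\rho(t+1+B_0)=t_0.$$
Then $1\le t\le(1+C\rho)t_0+2B_0$. Condition on values satisfying $t<Y_j<Y_i<t+1/t$. Every other coordinate has conditional variance at most one and conditional mean at most
$$B_0+\frac{2\rho}{1-2\rho}(t+1+B_0)\le t-t_0.$$
All other coordinates are thus below $t$ with conditional probability at least $1-ne^{-t_0^2/2}=1/2$.

The triangle of conditioning values has area $1/(2t^2)$. On it, the density of $(Y_i,Y_j)$ is at least
$$\frac1{2\pi}\exp\Big(-\frac{(t+1/t+B_0)^2}{1-2\rho}\Big)\ge\exp\big(-t_0^2-C(1+\rho t_0^2+B_0t_0+B_0^2)\big).$$
Multiplying the conditional probability, the area and the density bound proves the claim. ∎

### A.6 Proofs for Section 3.4

**Proof of Theorem 3.** Let $E$ range over symmetric matrices with zero diagonal and $\|E\|_F=\rho=1/\log n$. These form a sphere in a space of dimension $n(n-1)/2$. Write $\varphi,\Phi$ for the standard normal density and distribution function.

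Under $\mathcal N(0,I_n+E)$, the observation $(I,Y_I)$ has density $\varphi(t)g_{E,i}(t)$ at $(i,t)$, where
$$g_{E,i}(t)=\mathbb P(Y_l\le t\text{ for all }l\ne i\mid Y_i=t).$$
The conditional covariance is at least $I_{n-1}/4$. Splitting off this independent part gives
$$g_{E,i}(t)=\mathbb E\prod_{l\ne i}\Phi\big(2((1-E_{li})t-V_l)\big),$$
where $V$ is a centered Gaussian vector whose covariance depends continuously on $E$ and does not depend on $t$.

For real $x$ and $|y|\le1$, we have
$$|\Phi(x+\mathrm iy)|\le\Phi(x)+2|y|\varphi(x).$$
Suppose $|y|\le c/\sqrt{\log n}$. If $x\le\sqrt{2\log n}$, the bound $\varphi(x)\le C\sqrt{\log n}\,(1-\Phi(x))$ makes the right side at most one. For larger $x$, it is at most $1+1/n$. Hence $g_{E,i}$ is analytic and bounded by $e$ on the strip $|\operatorname{Im}t|\le s$, where $s=c/\sqrt{\log n}$.

Let $\ell=\lceil2\sqrt n\rceil$. Cover $[-\sqrt{2\ell},\sqrt{2\ell}]$ by $O(\sqrt{\ell\log n})$ intervals of length $s$. For each $i$, record the first $\ell$ Taylor coefficients of $g_{E,i}$ at every midpoint. By dominated convergence and Cauchy's formula, this defines a continuous map from the sphere to a space of dimension $O(n^{7/4}\sqrt{\log n})$.

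For large $n$, this dimension is less than $n(n-1)/2$. The Borsuk–Ulam theorem therefore gives an $E$ for which $E$ and $-E$ have the same recorded coefficients. Cauchy's estimate gives $|g_{E,i}-g_{-E,i}|\le4e\,2^{-\ell}$ on the covered interval. Outside it, $\varphi$ has mass at most $2e^{-\ell}$. The two observation laws thus have total variation distance at most
$$Cn2^{-\ell}=o(e^{-\sqrt n}).$$
For $N\le e^{\sqrt n}$, the laws of the full samples have distance $o(1)$.

By Proposition 1, both models have $\alpha_{ij}\ge\alpha:=c/(n^2\log n)$. The two losses of any fixed estimate sum to at least $2\alpha\sum_{i\ne j}|E_{ij}|\ge2\alpha\rho$. One of the expected losses is therefore at least $(1-o(1))\alpha\rho>n^{-3}$. ∎

**Proof of Proposition 2.** Let $T$ be the reported set, $\ell\in\mathbb R^T$ its log-probabilities, and $q$ the unreported mass. Let $W_T$ be the corresponding rows of $W$, and put
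$$x(t)=W_T^T(W_TW_T^T)^{-1}(\ell+t\mathbf 1).$$
The scores on $T$ are $\ell+t\mathbf 1$. Every other score is affine in $t$, with slope at most $k\rho/(1-k\rho)\le1/4$ in absolute value. Hence
$$\sum_{l\notin T}\exp\big((Wx(t))_l-t\big)$$
decreases continuously from infinity to zero. Choose $t$ so that it equals $q$.

The softmax normalizer is then $e^t$, so the tokens in $T$ receive the prescribed probabilities. Every other token has probability at most $q$, which is smaller than each reported probability. Thus $T$ is the top-$k$ set. ∎
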